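# The Exact Bandwidth Condition for Bayesian Consistency in a Nonparametric Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Markov model of Chae and Walker, whose transition density is the conditional density of a Dirichlet process location mixture of normals with bandwidth $\sigma$. The data are a stationary, uniformly ergodic chain on a cube $\mathcal X\subset\mathbb R^d$. We prove that the posterior is consistent in the average $L_1$ metric, for every base measure on $\mathcal X^2$ and every such chain in the Kullback–Leibler support, if and only if
$$\Pi(\sigma\le s)\le\exp\{-bs^{-2d/(d+2)}\}$$
for some $b>0$ and all small $s$. The earlier sufficient condition, for $d=1$, was doubly exponential. An inverse gamma prior on $\sigma$ meets the new condition exactly when $d\le2$. Whenever the condition fails, there is an example in which the base measure is the true law of two consecutive observations and the posterior concentrates, along a subsequence, at the maximal distance from the truth. If the bandwidth prior has polynomial mass near zero and the base measure has a positive Hölder density, consistency fails at exactly one of these chains: the one whose transition density is the conditional density of the base measure.

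*Keywords:* data tracking, Dirichlet process, Kullback–Leibler support, nonparametric Markov model, posterior inconsistency.

## 1. Introduction

A convenient prior for a transition density is obtained by taking a Dirichlet process mixture for a pair $(y,x)$ and conditioning on $x$; see [2, 8]. Conditioning changes the role of the mixture weights, because an atom of negligible weight can govern all transitions from the states closest to it. This paper determines how much prior mass on small bandwidths the resulting model can tolerate.

Posterior consistency for transition densities has been studied in [1, 11, 17]. For normal location mixtures on a compact interval, Chae and Walker [8, Theorem 4.1] proved consistency in the average $L_1$ metric under Kullback–Leibler (KL) support, a Doeblin condition, and a tail condition on the bandwidth. The tail condition implies that, for every $a>0$,
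$$\Pi(\sigma\le s)\le\exp\{-\exp(as^{-2})\}\quad\text{for all small }s. \tag{1.1}$$
It excludes the usual inverse gamma priors, and they left better constructions for future work.

Results for neighboring models suggest that very little should be needed. Norets and Pati [15] considered the same normalized weights for independent pairs, with a finite number of components having exponential prior tails. Their upper tail condition on the bandwidth allows $\exp(-bs^{-\gamma})$ for any $\gamma>0$. For univariate i.i.d. data with a logarithmic moment, Bariletto and Walker [4] showed that KL support gives Hellinger consistency of a conditionally conjugate Dirichlet mixture under any fully supported bandwidth prior.

In the Markov model there is a threshold. On a cube in $\mathbb R^d$, we show that (1.1) can be replaced by
$$\Pi(\sigma\le s)\le\exp(-bs^{-\kappa}),\qquad \kappa=\frac{2d}{d+2}. \tag{1.2}$$
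Conversely, every bandwidth prior that violates (1.2) gives an inconsistent posterior for some base measure and some true chain, although the KL and Doeblin conditions hold. No regularity of the bandwidth prior is assumed, and there is no logarithmic gap. In the setting of [8] the exponent is $2/3$.

For some common bandwidth priors no special construction is needed. Let the base measure and the prior on $\sigma$ both be uniform, and let the observations be independent and uniform. The truth is then in the KL support, but almost surely the posterior concentrates at $L_1$ distance tending to $2$ from it. The same posterior is consistent at every other Doeblin chain in the KL support.

The mechanism is data tracking [18], known from the specially constructed prior of Barron, Schervish and Wasserman [6]. Failure at the prior guess alone was found by Diaconis and Freedman [9] in binary regression. Linero [13] obtained a tail threshold for the precision of an unsmoothed Dirichlet process, where the KL condition fails. In our examples the precision is fixed and the KL condition holds. The new ingredients are two estimates showing that, after conditioning, the number of atoms available to the chain is of order $\sigma^{-\kappa}$ (Lemmas 5.2 and 5.5). They rest on the convex geometry of power diagrams [3]. For $d=1$ the exponent corresponds to the cube-root law of Rényi and Sulanke [16] for random convex hulls.

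Section 2 describes the model and prior. Section 3 gives the necessary and sufficient condition, and Section 4 treats bandwidth priors with heavy tails at zero. The proofs are in Section 5.

We write $|\cdot|$ for the Euclidean norm and $\phi_\sigma$ for the $N(0,\sigma^2I_d)$ density. For densities $f$ and $g$, let $d_V(f,g)=\int|f-g|$ and $K(f,g)=\int f\log(f/g)$. One letter is used for a joint density $f(y,x)$, its marginal $f(x)$ and its conditional $f(y|x)$. Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $\sigma$.

## 2. Model and prior

Fix $d\ge1$ and $M,\alpha>0$, and let $\mathcal X=[-M,M]^d$. For a probability measure $P$ on $\mathcal X^2$ and $\sigma\in(0,M]$, put
$$f_{P,\sigma}(y,x)=\int\phi_\sigma(y-v)\phi_\sigma(x-u)\,dP(v,u),\qquad f_{P,\sigma}(y|x)=\frac{f_{P,\sigma}(y,x)}{f_{P,\sigma}(x)}.$$
The prior on $(P,\sigma)$ is $\Pi=\Pi_1\times\Pi_2$. Here $\Pi_1=\mathrm{DP}(\alpha,G_0)$ for a probability measure $G_0$ on $\mathcal X^2$, and $\Pi_2$ is a probability measure on $(0,M]$. For $d=1$ this is the model of [8, Section 4]. When $v$ has a conditional density $g(v|u)$ given $u$ under $G_0$, we call $g$ the *prior guess*.

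Under the true law $\mathbb P$, the observations $X_0,X_1,\ldots$ form a stationary $\mathcal X$-valued Markov chain with transition density $f_0(y|x)$ and stationary density $f_0(x)$. The posterior is $\Pi^n(A)=L_{nA}/I_n$, where
$$L_{nA}=\int_AR_n\,d\Pi,\qquad I_n=\int R_n\,d\Pi,\qquad R_n=\prod_{i=1}^n\frac{f_{P,\sigma}(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}.$$
The average $L_1$ distance is
$$d_{\rm avg}(f,f_0)=\int d_V\big(f(\cdot|x),f_0(\cdot|x)\big)f_0(x)\,dx\in[0,2].$$
The posterior is *consistent* at $f_0$ if $\Pi^n(d_{\rm avg}(f_{P,\sigma},f_0)>\epsilon)\to0$ almost surely for every $\epsilon>0$. We use two conditions from [8].

**(K)** For every $\epsilon>0$,
$$\Pi\Big(\int K\big(f_0(\cdot|x),f_{P,\sigma}(\cdot|x)\big)f_0(x)\,dx<\epsilon\Big)>0.$$

**(U)** There are an integer $k_0\ge1$, a constant $\epsilon_0>0$ and a probability measure $\varphi$ such that $\mathbb P(X_{k_0}\in\cdot\,|X_0=x)\ge\epsilon_0\varphi(\cdot)$ for all $x\in\mathcal X$.

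The integral in (K) is at most the KL divergence between the joint densities. The following standard fact shows that (K) is mild.

***Proposition* 2.1.** Suppose that $G_0$ has support $\mathcal X^2$ and $\Pi_2((0,s])>0$ for every $s>0$. Then every bounded joint density $f_0(\cdot,\cdot)$ on $\mathcal X^2$ is in the KL support of the prior on $f_{P,\sigma}(\cdot,\cdot)$. In particular, (K) holds.

We use the gamma process representation of the Dirichlet process [10]. Let $(v_j,u_j,t_j)_{j\ge1}$, with $t_1<t_2<\cdots$, be a Poisson process on $\mathcal X^2\times\mathbb R$ with intensity
$$\alpha\,G_0(dv,du)\exp(-e^{-t})\,dt. \tag{2.1}$$
Then $W=\sum_je^{-t_j}$ is $\mathrm{Gamma}(\alpha,1)$, and $P=W^{-1}\sum_je^{-t_j}\delta_{(v_j,u_j)}$ has law $\Pi_1$. The pairs $(v_j,u_j)$ are i.i.d. from $G_0$ and independent of $(t_j)$. Moreover,
$$f_{P,\sigma}(y|x)=\sum_jp_j(x)\phi_\sigma(y-v_j),\qquad p_j(x)=\frac{\exp\{-t_j-|x-u_j|^2/(2\sigma^2)\}}{\sum_l\exp\{-t_l-|x-u_l|^2/(2\sigma^2)\}}. \tag{2.2}$$

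The following heuristic, which is not used in the proofs, explains $\kappa$. Among the atoms with $u_j$ within distance $\ell$ of $x$, the smallest $t_j$ is of order $\ell^{-d}$, while the kernel penalty is of order $\ell^2/\sigma^2$. These balance at $\ell=\sigma^{2/(d+2)}$. Thus $\mathcal X$ splits into about $\sigma^{-\kappa}$ cells, each governed by one atom. If $\sigma^{-\kappa}$ is much larger than $n$, almost every transition uses a new atom. The path then resembles a path from $g$, although each conditional density $f_{P,\sigma}(\cdot|x)$ is nearly singular.

## 3. A necessary and sufficient condition for posterior consistency

Let $\tau(s)=-\log\Pi_2((0,s])\in[0,\infty]$ and $\kappa=2d/(d+2)$. The requirement that (1.2) hold for some $b>0$ and all small $s$ is the following.

**(T)** $\displaystyle\liminf_{s\downarrow0}s^\kappa\tau(s)>0$.

***Theorem* 3.1** (Sufficiency)**.** Let $G_0$ be any probability measure on $\mathcal X^2$. If (K), (U) and (T) hold, the posterior is consistent at $f_0$.

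***Theorem* 3.2** (Necessity)**.** Suppose that (T) fails. Then there are a continuous, strictly positive density $q$ on $\mathcal X$ and integers $n_k\uparrow\infty$ with the following property. If $G_0$ has density $q(v)q(u)$ and $f_0(y|x)=q(y)$, then (K) and (U) hold, and for every $\epsilon>0$,
$$\Pi^{n_k}\big(d_{\rm avg}(f_{P,\sigma},f_0)>2-\epsilon\big)\to1\quad\mathbb P\text{-almost surely}.$$

In this example the base measure is exactly the law of $(X_1,X_0)$. The observations are independent, so no stronger mixing assumption would help. Consistency fails even in probability. The two theorems combine as follows.

***Corollary* 3.1.** For a prior $\Pi_2$ on $(0,M]$, the following are equivalent.

1. For every base measure $G_0$ on $\mathcal X^2$, the posterior is consistent at every $f_0$ satisfying (K) and (U).
2. Condition (T) holds.

For example, let $\sigma^{-\gamma}$ have a gamma distribution, truncated so that $\sigma\le M$. Then $\tau(s)$ is of order $s^{-\gamma}$, so (T) holds exactly when $\gamma\ge\kappa$. An inverse gamma prior on $\sigma^2$ therefore has property 1 in every dimension. An inverse gamma prior on $\sigma$, which is the choice in [15] for finite mixtures, has it exactly when $d\le2$. The case $d=2$ lies on the boundary of (T).

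## 4. Bandwidth priors with heavy tails at zero

The density in Theorem 3.2 is built from $\Pi_2$ and may be rough. Under the first of the next three conditions, ordinary base measures give inconsistency, and along the whole sequence.

**(H)** $\tau(s)=o(s^{-\gamma})$ as $s\downarrow0$, for every $\gamma>0$.

**(G)** The $u$-marginal of $G_0$ has a density bounded away from zero on $\mathcal X$, and the prior guess $g$ is Hölder continuous on $\mathcal X^2$.

**(F)** For some $r>0$, the characteristic function $\hat f_0(\lambda)=\int e^{\mathrm i\lambda\cdot x}f_0(x)\,dx$ satisfies $\sup_{|\lambda|\ge t}|\hat f_0(\lambda)|\ge t^{-r}$ for all large $t$.

Condition (H) holds for uniform, half-normal, half-Cauchy, gamma and log-normal priors on $\sigma$, restricted to $(0,M]$.

***Theorem* 4.1.** Assume (H) and (G). Suppose that $f_0(\cdot|\cdot)=g$, and that (U) and (F) hold. Then for every $\epsilon>0$,
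$$\Pi^n\big(d_{\rm avg}(f_{P,\sigma},f_0)>2-\epsilon\big)\to1\quad\mathbb P\text{-almost surely}.$$

The truth need not jump at the boundary of $\mathcal X$. For an integer $k\ge1$, take a uniform $u$-marginal and $g(y|x)\propto\prod_{l=1}^d(M^2-y_l^2)_+^k$. This density is $C^{k-1}$ on $\mathbb R^d$, and (K) holds by Proposition 2.1. Along a coordinate axis its characteristic function oscillates with amplitude of order $|\lambda|^{-k-1}$, so (F) holds.

The next theorem shows that a continuous prior guess is the only possible point of failure.

***Theorem* 4.2.** Let $\Pi_2$ be arbitrary. Suppose that the $u$-marginal of $G_0$ has support $\mathcal X$ and that $g$ is continuous on $\mathcal X^2$. If (K) and (U) hold and $d_{\rm avg}(g,f_0)>0$, the posterior is consistent at $f_0$.

***Corollary* 4.1.** Assume (H), and let $G_0$ have a strictly positive Hölder density on $\mathcal X^2$. Then $g$ satisfies (K) and (U), and the conclusion of Theorem 4.1 holds at $f_0=g$. At any $f_0$ satisfying (K) and (U), the posterior is consistent if and only if $d_{\rm avg}(g,f_0)>0$.

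These results concern the posterior distribution and do not assert that its mean is inconsistent. Also, Corollary 3.1 concerns all base measures at once. For one fixed smooth base measure, we do not determine what happens at $g$ for tails between (H) and (T).

## 5. Proofs

### 5.1. Proofs for Section 2 and preliminary results

#### 5.1.1. Proof of Proposition 2.1

For $\eta\in(0,1)$, let $P_\eta$ have density $h_\eta=(1-\eta)f_0(\cdot,\cdot)+\eta(2M)^{-2d}$ on $\mathcal X^2$. On $\mathcal X^2$, the functions $f_{P_\eta,\sigma}$ are bounded above and away from zero, uniformly in $\sigma\le M$. They converge almost everywhere to $h_\eta$ as $\sigma\to0$. Hence the KL divergence between joint densities satisfies
$$K(f_0,f_{P_\eta,\sigma})\to K(f_0,h_\eta)\le-\log(1-\eta).$$
Choose $\eta$ small, and then a small $\sigma>0$ in the support of $\Pi_2$. The map $(P,\sigma)\mapsto\log f_{P,\sigma}\in C(\mathcal X^2)$ is continuous for the weak topology on $P$, and $\Pi_1$ has full weak support [14]. The claim follows. □

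#### 5.1.2. Preliminary results

We use three concentration bounds. The first is Hoeffding's inequality for Markov chains [12]. Under (U), for measurable $|h|\le2$ and $t>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nh(X_i)-\int h(x)f_0(x)\,dx\Big|>t\Big)\le Ce^{-cnt^2}, \tag{5.1}$$
where $c$ and $C$ depend only on $k_0$ and $\epsilon_0$. (The result in [12] requires $nt$ to exceed a constant. Otherwise (5.1) holds by enlarging $C$.)

The second is Azuma's inequality. If $\zeta_i$ are adapted, $|\zeta_i|\le2$, and their conditional means are at most $\eta$, then $\sum_{i\le n}\zeta_i\ge n(\eta+t)$ has probability at most $e^{-nt^2/8}$.

The third is a union bound over subsets. If $n$ adapted events each have conditional probability at most $p\le1$, then
$$\Pr(\text{at least }\eta n\text{ of them occur})\le2^np^{\eta n}. \tag{5.2}$$

Let $Q_\sigma$ be the law of the following experiment. Draw the Poisson process (2.1) and, independently, $X_0\sim f_0(\cdot)$. At step $i$, draw a label $j(i)$ with probabilities $p_j(X_{i-1})$ and an independent $Z_i\sim N(0,I_d)$, and set
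$$X_i=v_{j(i)}+\sigma Z_i.$$
Let $Q$ be the joint law when $\sigma\sim\Pi_2$. The next lemma is the testing argument of Barron [5].

***Lemma* 5.1.** Let $A,A_n$ be parameter sets, and let $T,T_n$ be events determined by $X_0,\ldots,X_n$.

(i) For $t>0$, $\mathbb P(L_{nA}>t)\le\mathbb P(T^c)+t^{-1}Q(A\cap T)$.

(ii) Assume (K) and (U). If $T_n$ holds eventually $\mathbb P$-almost surely and $Q(A_n\cap T_n)\le Ce^{-cn}$, then $\Pi^n(A_n)\to0$ almost surely.

*Proof.* Fubini's theorem gives $\mathbb E(L_{nA}1_T)\le Q(A\cap T)$, and (i) follows. In (ii), the same inequality and the Borel–Cantelli lemma give $L_{nA_n}\le e^{-cn/2}$ eventually. By the ergodic theorem, $e^{cn/2}R_n\to\infty$ almost surely for each parameter in the set in (K) with $\epsilon=c/4$. Fubini's theorem and Fatou's lemma then give $e^{cn/2}I_n\to\infty$. □

Since $1/\kappa=1/2+1/d$, we can fix exponents with
$$\max(1/2,1/d)<\theta_0<\theta_1<\theta_2<1/\kappa.$$
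Throughout, $\sigma_n=n^{-\theta_1}$.

### 5.2. Proofs for Section 3

#### 5.2.1. Proof of Theorem 3.1

Let $S_{n,J}$ be the event that some set $S$ of at most $J$ indices satisfies
$$\sum_{j\notin S}p_j(x)\le1/n\quad\text{for all }x\in\mathcal X.$$

***Lemma* 5.2.** For all large $n$, all $\sigma\le M$ with $m:=\sigma^{-\kappa}\le n$, and all integers $1\le J\le n$,
$$Q_\sigma(S_{n,J}^c)\le3n^2e^{Cm}\Big\{\frac{C(m+\log n)}J\Big\}^J+Ce^{-cJ^2}+e^{-n}.$$
The constants depend only on $\alpha$, $M$ and $d$.

*Proof.* Let $\bar p_j=\sup_{x\in\mathcal X}p_j(x)$ and $N(r)=\#\{j:\bar p_j\ge e^{-r}\}$. Define
$$H(x)=\sigma^2\log\int\exp\Big\{\frac{x\cdot u-|u|^2/2}{\sigma^2}\Big\}dP(v,u),\qquad H^*(u)=\sup_{x\in\mathcal X}\{x\cdot u-H(x)\}.$$
By (2.2),
$$-\log\bar p_j=t_j+\log W-\sigma^{-2}\{H^*(u_j)-|u_j|^2/2\}. \tag{5.3}$$
On $\mathcal X$, the function $H^*$ is convex, $\sqrt dM$-Lipschitz and bounded in absolute value by $3dM^2$. By Bronshtein's theorem [7], the class of such functions has a uniform $\delta$-net of cardinality at most $\exp(C\delta^{-d/2})$ for every $\delta>0$. Take $\delta=\sigma^2m$. The definition of $\kappa$ gives $\delta^{-d/2}=m$.

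Let $r\ge1$, and for the moment let $J$ be any positive integer. Suppose that $|\log W|\le J^2$. Choose an integer $w$ with $|w|\le J^2$ and $|w-\log W|\le1$, and a net element $h$ within $\delta$ of $H^*$. By (5.3), every point counted by $N(r)$ lies in the band
$$\big\{(v,u,t):-m-1\le t+w-\sigma^{-2}(h(u)-|u|^2/2)\le r+m+1\big\}.$$
There are at most $3J^2e^{Cm}$ such bands, and they are deterministic. By (2.1), the number of points in each is Poisson with mean $\mu\le\alpha(r+2m+2)$. It is at least $J$ with probability at most $(e\mu/J)^J$. Since $W$ is gamma distributed, we obtain
$$Q_\sigma(N(r)\ge J)\le3J^2e^{Cm}\{C(m+r)/J\}^J+Ce^{-cJ^2}. \tag{5.4}$$

Now put $r=\lceil6\log n\rceil$. For integers $k\ge r$, let $J_k=\lceil e^{k/2}\rceil\ge n^3$. For large $n$, (5.4) gives $Q_\sigma(N(k+1)\ge J_k)\le e^{-J_k}$, and the sum of these bounds is at most $e^{-n}$. Outside the corresponding events,
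$$\sum_{j:\,\bar p_j<e^{-r}}\bar p_j\le\sum_{k\ge r}e^{-k}N(k+1)\le\sum_{k\ge r}e^{-k/2}\le\frac1n.$$
Take $S=\{j:\bar p_j\ge e^{-r}\}$ and bound its size by (5.4). □

***Lemma* 5.3.** Assume (K) and (U). For any $G_0$, $\Pi_2$ and $\epsilon>0$,
$$\Pi^n\big(\sigma\ge\sigma_n,\ d_{\rm avg}(f_{P,\sigma},f_0)>\epsilon\big)\to0\quad\text{almost surely}.$$

*Proof.* Write $\theta_1\kappa=1-3\nu$, where $\nu>0$. Let $J=\lceil\delta n/\log n\rceil$, with $\delta>0$ to be chosen. For $\sigma\ge\sigma_n$ and large $n$, we have $m\le n^{1-3\nu}$ and $C(m+\log n)/J\le n^{-2\nu}$. Lemma 5.2 gives
$$Q_\sigma(S_{n,J}^c)\le e^{-\nu\delta n}+e^{-n}. \tag{5.5}$$

Let $\mathscr F_n$ be the set of transition densities (2.2) for which $\sigma\ge\sigma_n$, $S_{n,J}$ holds, and $d_{\rm avg}(f_{P,\sigma},f_0)>\epsilon$. We cover it in the metric $\sup_{x\in\mathcal X}d_V$ by a parameter grid, as in [15, Theorem 4.1].

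Deleting the atoms outside $S$ and renormalizing changes the density by at most $2/n$. Shift the remaining $t_j$ so that their minimum is zero. An atom with $t_j>2dM^2\sigma_n^{-2}+2\log n$ then has weight at most $n^{-2}$ throughout $\mathcal X$. Deleting all such atoms costs at most another $2/n$.

What remains is described by at most $(2d+1)J+1$ parameters, namely the $(t_j,u_j,v_j)$ and $\sigma$, each in an interval of length at most $n^C$. The exponents in (2.2) have partial derivatives of order at most $\sigma_n^{-3}$. Changing every exponent by at most $t$ changes the weight vector by at most $2t$ in $\ell_1$. Finally, $(v,\sigma)\mapsto\phi_\sigma(\cdot-v)$ is $C\sigma_n^{-1}$-Lipschitz in $L_1$. A grid of polynomially small mesh therefore suffices. For large $n$, the set $\mathscr F_n$ has an $\epsilon/4$-net $f_1,\ldots,f_N\in\mathscr F_n$ with $\log N\le C_1\delta n$, where $C_1$ does not depend on $\delta$.

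For $x\in\mathcal X$, let
$$\Delta_k(x)=d_V\big(f_k(\cdot|x),f_0(\cdot|x)\big),\qquad B_k(x)=\{y:f_k(y|x)>f_0(y|x)\}.$$
Put $B_k(x)=\emptyset$ for $x\notin\mathcal X$. For a transition density $f$, set
$$Y_k(f)=\sum_{i=1}^n\Big[1\{X_i\in B_k(X_{i-1})\}-\int_{B_k(X_{i-1})}f(y|X_{i-1})\,dy\Big].$$
Let $T_n$ be the event that $X_0,\ldots,X_n\in\mathcal X$ and, for every $k\le N$,
$$\sum_{i=1}^n\Delta_k(X_{i-1})\ge3n\epsilon/4,\qquad Y_k(f_0)\le n\epsilon/8.$$
By (5.1) and Azuma's inequality, $\mathbb P(T_n^c)\le C\exp(C_1\delta n-cn\epsilon^2)$. Choose $\delta$ so small that this is summable.

If $f\in\mathscr F_n$ is within $\epsilon/4$ of $f_k$, then
$$\int_{B_k(x)}\{f(y|x)-f_0(y|x)\}\,dy\ge\Delta_k(x)/2-\epsilon/8\qquad(x\in\mathcal X).$$
Hence $Y_k(f)\le-n\epsilon/8$ on $T_n$. When the chain has transition density $f$, the sum $Y_k(f)$ is a martingale, so $T_n$ has probability at most $e^{-cn\epsilon^2}$. Together with (5.5), this verifies the hypothesis of Lemma 5.1(ii). □

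For smaller bandwidths we count near ties. Call $i$ a *near tie* if $|X_i-X_l|\le n^{-\theta_0}$ for some $1\le l<i$. Let $V_n$ be the number of near ties $i\le n$, and let $D_n$ be the number of distinct labels among $j(1),\ldots,j(n)$.

***Lemma* 5.4.** Under (U), $V_n/n\to0$ $\mathbb P$-almost surely. For every $\eta>0$, all large $n$ and all $\sigma<\sigma_n$,
$$Q_\sigma\big(V_n\le\eta n,\ D_n\le(1-2\eta)n\big)\le e^{-n}.$$

*Proof.* Fix $B>0$. Under $\mathbb P$, the conditional probability given the past that $i$ is a near tie and $f_0(X_i|X_{i-1})\le B$ is at most $CBn^{1-d\theta_0}$, which tends to zero. By (5.2) and the Borel–Cantelli lemma, the proportion of such $i$ tends to zero. The ergodic theorem now gives
$$\limsup_nV_n/n\le\mathbb P\big(f_0(X_1|X_0)>B\big).$$
Let $B\to\infty$ to obtain the first claim.

Under $Q_\sigma$, call $i$ exceptional if $\sigma|Z_i|>n^{-\theta_0}/2$. Among the nonexceptional indices with a given label, all but the first are near ties. So there are at least $n-V_n-D_n$ exceptional indices. Since $\theta_1>\theta_0$, the probability that a given index is exceptional tends to zero uniformly in $\sigma<\sigma_n$. Apply (5.2). □

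*Proof of Theorem 3.1.* By Lemma 5.3, it suffices to show that $\Pi^n(\sigma<\sigma_n)\to0$. Let
$$T_n=\{X_0,\ldots,X_n\in\mathcal X,\ V_n\le n/8\}.$$
By Lemma 5.4, this event holds eventually $\mathbb P$-almost surely.

Take $J=\lfloor n/2\rfloor$. By Lemma 5.2 there is a small $\delta>0$ such that $Q_\sigma(S_{n,J}^c)\le3e^{-n}$ whenever $n$ is large and $\sigma^{-\kappa}\le\delta n$.

Condition on a Poisson configuration in $S_{n,J}$. By (5.2), the probability that at least $n/4$ indices satisfy $X_{i-1}\in\mathcal X$ and $j(i)\notin S$ is at most $2^nn^{-n/4}$. If this does not happen and $T_n$ holds, then $D_n\le3n/4$. Lemma 5.4 with $\eta=1/8$ therefore gives
$$Q_\sigma(T_n)\le5e^{-n}\quad\text{if }\sigma<\sigma_n\text{ and }\sigma^{-\kappa}\le\delta n.$$
Finally, (T) gives $\Pi_2(\sigma^{-\kappa}>\delta n)\le e^{-b\delta n}$ for some $b>0$ and large $n$. Thus $Q(\{\sigma<\sigma_n\}\cap T_n)\le Ce^{-cn}$, and Lemma 5.1(ii) applies. □

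#### 5.2.2. Proof of Theorem 3.2

The first lemma bounds the marginal likelihood from below by giving each transition its own atom.

***Lemma* 5.5.** Suppose that $G_0$ has a prior guess $g$, and that its $u$-marginal has a density bounded away from zero on $\mathcal X$. Let $0<\ell\le M$, and let $x_0,\ldots,x_n\in\mathcal X$ be distinct. For $0\le i<n$, put
$$r_i=\min\Big(\ell,\min_{0\le l<n,\ l\ne i}|x_i-x_l|\Big).$$
Define
$$g_{\sigma,\ell}(y|x)=\inf_{u\in\mathcal X,\ |u-x|\le\ell}\int\phi_\sigma(y-v)g(v|u)\,dv.$$
There is $c>0$, depending only on $\alpha$, $d$ and $G_0$, such that
$$\int\prod_{i=1}^nf_{P,\sigma}(x_i|x_{i-1})\,d\Pi_1(P)\ge cn^{-\alpha}\exp\Big\{-\sum_{i=0}^{n-1}\Psi(r_i)\Big\}\prod_{i=1}^ng_{\sigma,\ell}(x_i|x_{i-1}),$$
where $\Psi$ is the positive decreasing function
$$\Psi(r)=-\log\big(1-e^{-cr^{d+2}/\sigma^2}\big)+\log\big(1+2ne^{-r^2/(32\sigma^2)}\big).$$

*Proof.* The sets $U_i=\{u\in\mathcal X:|u-x_i|<r_i/2\}$ are disjoint. Let $W_i$ be the sum of $e^{-t_j}$ over the atoms with $|u_j-x_i|\le r_i/4$, and let $W_*=W-\sum_iW_i$. These variables are independent. Each $W_i$ is $\mathrm{Gamma}(\alpha_i,1)$, where $\alpha_i\ge cr_i^d$ and $\sum_i\alpha_i\le\alpha$.

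Put $\eta_i=\exp\{-r_i^2/(16\sigma^2)\}$ and
$$E=\{W_*\le1\}\cap\bigcap_{i=0}^{n-1}\{\eta_i/n\le W_i\le1/n\}.$$
Integrating the gamma density gives
$$\Pr(\eta_i/n\le W_i\le1/n)\ge\frac{e^{-1/n}n^{-\alpha_i}(1-\eta_i^{\alpha_i})}{\Gamma(1+\alpha_i)}.$$
By log-convexity, $\prod_i\Gamma(1+\alpha_i)\le\max\{1,\Gamma(1+\alpha)\}$. Also $\Pr(W_*\le1)\ge\Pr(W\le1)>0$. Hence
$$\Pr(E)\ge cn^{-\alpha}\prod_i\big(1-e^{-cr_i^{d+2}/\sigma^2}\big). \tag{5.6}$$
On $E$ we have $W\le2$, and so
$$\frac{\sum_{j:u_j\notin U_i}p_j(x_i)}{\sum_{j:u_j\in U_i}p_j(x_i)}\le\frac{2e^{-r_i^2/(8\sigma^2)}}{W_ie^{-r_i^2/(32\sigma^2)}}\le2ne^{-r_i^2/(32\sigma^2)}. \tag{5.7}$$

In the sum (2.2) for $f_{P,\sigma}(x_{i+1}|x_i)$, retain only the atoms with $u_j\in U_i$. Condition on all $(t_j,u_j)$, which determine $E$. The $n$ retained sums involve disjoint sets of the $v_j$, so they are conditionally independent. The $i$th has conditional mean at least
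$$g_{\sigma,\ell}(x_{i+1}|x_i)\sum_{j:u_j\in U_i}p_j(x_i).$$
Multiply these bounds, use (5.7) on $E$, and then use (5.6). □

The second lemma bounds the contribution of all parameters that are not nearly singular to the truth. Write
$$A_\epsilon=\{(P,\sigma):d_{\rm avg}(f_{P,\sigma},f_0)\le2-\epsilon\}.$$

***Lemma* 5.6.** Assume (U) and $f_0(y|x)\le B$, and let $\epsilon\in(0,2)$. Suppose that $\lambda\in\mathbb R^d$ and $s>0$ satisfy $e^{-|\lambda|^2s^2/2}\le a/4$, where $a=|\hat f_0(\lambda)|$. Then, with $b=\min(na^2,s^{-d})$,
$$\mathbb P(L_{nA_\epsilon}>e^{-cb})\le Ce^{-cb}.$$
The constants do not depend on $n$, $\lambda$ or $s$.

*Proof.* We first show that for every $\sigma$,
$$Q_\sigma(A_\epsilon)\le C\exp(-c\sigma^{-d}). \tag{5.8}$$
Fix $x$, and let $\xi_1<\xi_2<\cdots$ be the ordered values of $t_j+|x-u_j|^2/(2\sigma^2)$. By (2.1), they form a Poisson process with intensity at most $\alpha$. A time change to unit intensity shows that $\xi_{j+1}-\xi_1$ dominates a sum of $j$ independent exponential variables of rate $\alpha$. Let $\rho_J(x)$ be the total of the weights $p_j(x)$ other than the $J$ largest. Its prior mean satisfies
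$$E\rho_J(x)\le\sum_{j\ge J}Ee^{-(\xi_{j+1}-\xi_1)}\le(1+\alpha)\Big(\frac\alpha{1+\alpha}\Big)^J. \tag{5.9}$$

Choose $z_0$ with $\Pr(|Z_1|>z_0)\le\epsilon/8$, and take $J=\lfloor\epsilon/\{8B(2z_0\sigma)^d\}\rfloor$. Consider the union of the balls of radius $z_0\sigma$ around those $v_j$ that carry the $J$ largest weights at $x$. Its probability is at most $\epsilon/8$ under $f_0(\cdot|x)$, and at least $1-\rho_J(x)-\epsilon/8$ under $f_{P,\sigma}(\cdot|x)$. Therefore
$$d_V\big(f_{P,\sigma}(\cdot|x),f_0(\cdot|x)\big)\ge2-\epsilon/2-2\rho_J(x).$$
On $A_\epsilon$ we must have $\int\rho_J(x)f_0(x)\,dx\ge\epsilon/4$. Markov's inequality and (5.9) give (5.8).

Next choose $\omega$ with $\int\cos(\lambda\cdot x-\omega)f_0(x)\,dx=a$, and let
$$T=\Big\{\sum_{i=1}^n\cos(\lambda\cdot X_i-\omega)\ge na/2\Big\}.$$
By (5.1), $\mathbb P(T^c)\le Ce^{-cna^2}$. Under $Q_\sigma$ with $\sigma\ge s$, integration over $Z_i$ shows that each summand has conditional mean at most $e^{-|\lambda|^2\sigma^2/2}\le a/4$. Azuma's inequality gives $Q_\sigma(T)\le e^{-cna^2}$. Using (5.8) for $\sigma<s$, we obtain $Q(A_\epsilon\cap T)\le Ce^{-cb}$. Apply Lemma 5.1(i), decreasing $c$. □

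*Proof of Theorem 3.2.* **Construction.** Let $a_k=2^{-4^k}$ and $\delta_k=a_k^4=a_{k+1}$ for $k\ge1$. We choose $s_k\downarrow0$ successively. Given $s_k$, set $n_k=\lfloor\delta_ks_k^{-\kappa}\rfloor$, and let $\lambda_k$ be the smallest multiple of $\pi/M$ exceeding $n_k^{\theta_2}$. We require that $n_k\ge3$, that $n_k$ and $\lambda_k$ increase strictly, and that
$$\tau(s_k)\le\delta_k^2s_k^{-\kappa},\qquad\log n_k\le\delta_kn_k,\qquad\lambda_ks_k\le\delta_k,\qquad e^{-\lambda_k^2\sigma_{n_k}^2/2}\le a_k/8. \tag{5.10}$$
Because (T) fails, the first inequality holds for arbitrarily small values of $s_k$. The other requirements hold for all sufficiently small $s_k$, since $s_k\le n_k^{-1/\kappa}$ and $\theta_1<\theta_2<1/\kappa$.

Writing $y_1$ for the first coordinate of $y$, define
$$q(y)=(2M)^{-d}\Big\{1+\sum_{k\ge1}a_k\cos(\lambda_ky_1)\Big\}1_{\mathcal X}(y).$$
This is a continuous, strictly positive density on $\mathcal X$. Take $G_0$ and $f_0$ as in the theorem. Then (U) holds with $k_0=1$, and (K) holds by Proposition 2.1. Below, $n=n_k$, and constants do not depend on $k$.

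**The numerator.** By orthogonality, $\hat f_0(\lambda_k,0,\ldots,0)=a_k/2$. By (5.10), Lemma 5.6 applies with this frequency and $s=\sigma_n$. Since $\sigma_n^{-d}\ge n$, we have $b=na_k^2/4$. Also $na_k^2\ge a_k^{-2}$, by the second inequality in (5.10). The Borel–Cantelli lemma gives
$$L_{nA_\epsilon}\le\exp(-cna_k^2)\quad\text{for all large }k,\text{ almost surely}. \tag{5.11}$$

**The denominator.** Let $\sigma\le s_k$. Lemma 5.5 with $\ell=M$ gives $\int R_n\,d\Pi_1\ge e^{-Y_\sigma}$, where
$$Y_\sigma=C+\alpha\log n+\sum_{i=0}^{n-1}\Psi(r_i)+\sum_{i=1}^n\Big|\log\frac{q(X_i)}{q*\phi_\sigma(X_i)}\Big|\ge0.$$
We show that $\mathbb EY_\sigma\le C\delta_kn$.

Rescaling the two terms of $\Psi$ by $\sigma^{2/(d+2)}$ and $\sigma$, respectively, gives
$$\int_{\mathbb R^d}\Psi(|x|)\,dx\le C\big\{\sigma^\kappa+\sigma^d(\log n)^{1+d/2}\big\}\le C\sigma^\kappa.$$
The last step uses $d>\kappa$ and $\sigma\le n^{-1/\kappa}$. We have
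$$\Psi(r_i)\le\Psi(M)+\sum_{l<n,\ l\ne i}\Psi(|X_i-X_l|),$$
and $\Psi(M)\le C\int\Psi(|x|)\,dx$ by monotonicity. Since the $X_i$ are independent with a bounded density,
$$\mathbb E\sum_i\Psi(r_i)\le Cn^2\sigma^\kappa\le C\delta_kn.$$

Both $q$ and $q*\phi_\sigma$ are bounded away from zero on $\mathcal X$, uniformly in $\sigma\le M$. So each term of the last sum in $Y_\sigma$ has mean at most $C\|q-q*\phi_\sigma\|_1$. Split the series for $q$ after its $k$th term. The remainder has $L_1$ norm at most $2\delta_k$. The initial part is bounded, is $C\lambda_k$-Lipschitz on $\mathcal X$, and vanishes outside $\mathcal X$. Translating it by $z$ therefore changes it by at most $C\lambda_k|z|$ in $L_1$. Thus
$$\|q-q*\phi_\sigma\|_1\le C(\lambda_k\sigma+\delta_k)\le C\delta_k.$$
With (5.10), this proves $\mathbb EY_\sigma\le C\delta_kn$.

Let $\bar Y$ be the average of $Y_\sigma$ under $\Pi_2$ conditioned on $(0,s_k]$. By Jensen's inequality, $-\log I_n\le\tau(s_k)+\bar Y$. The right side is nonnegative, and its mean is at most $C\delta_kn$ because $\tau(s_k)\le2\delta_kn$. Markov's inequality gives
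$$\mathbb P\big(I_n<e^{-na_k^3}\big)\le C\delta_k/a_k^3=Ca_k,$$
which is summable. Combining this with (5.11), we obtain almost surely, for all large $k$,
$$\Pi^{n_k}(A_\epsilon)\le\exp\{-n_ka_k^2(c-a_k)\}\to0.\qquad\square$$

### 5.3. Proofs for Section 4

#### 5.3.1. Proof of Theorem 4.1

Let $\beta\in(0,1]$ be a Hölder exponent of $g$, and put $\ell=n^{-5/\beta}$. Consider the following three properties.

- The points $X_0,\ldots,X_n$ are at mutual distance at least $\ell$.
- Each of them is at distance at least $\ell$ from the boundary of $\mathcal X$.
- $g(X_i|X_{i-1})\ge n^{-3}$ for $1\le i\le n$.

Since $g$ is bounded, the probability that any of these fails is at most $C(n^2\ell^d+n\ell+n^{-2})$. This is summable, so almost surely all three hold for large $n$.

When they hold and $\sigma\le\ell^{d+2}$, Hölder continuity gives
$$g_{\sigma,\ell}(X_i|X_{i-1})\ge\{g(X_i|X_{i-1})-Cn^{-5}\}\Pr(\sigma|Z_1|\le\ell)\ge(1-Cn^{-2})\,g(X_i|X_{i-1}).$$
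In Lemma 5.5 every $r_i$ equals $\ell$, and $n\Psi(\ell)\to0$ uniformly in $\sigma\le\ell^{d+2}$. That lemma and (H) give, for every $\gamma>0$,
$$I_n\ge cn^{-\alpha}\exp\{-\tau(\ell^{d+2})\}\ge\exp(-n^\gamma)\quad\text{for all large }n,\text{ almost surely}. \tag{5.12}$$

Now put $t=n^{1/(4r)}$, with $r$ as in (F). For large $n$, there is $\lambda$ with $|\lambda|\ge t$ and $|\hat f_0(\lambda)|\ge n^{-1/4}/2$. Lemma 5.6 applies with $s=t^{-1/2}$, and
$$b\ge\min\big(\sqrt n/4,\ n^{d/(8r)}\big).$$
So there is $\gamma_0>0$ such that $L_{nA_\epsilon}\le\exp(-cn^{\gamma_0})$ eventually almost surely. Taking $\gamma<\gamma_0$ in (5.12) gives $\Pi^n(A_\epsilon)\to0$. □

#### 5.3.2. Proof of Theorem 4.2

By Lemma 5.3, it suffices to show that $\Pi^n(\sigma<\sigma_n)\to0$. The densities $f_0(y|x)f_0(x)$ and $g(y|x)f_0(x)$ define different measures. Hence there is a Lipschitz function $h:\mathbb R^{2d}\to[-1,1]$ such that
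$$\Delta:=\mathbb E\{h(X_1,X_0)-\bar h(X_0)\}>0,\qquad\text{where }\bar h(x)=\int h(y,x)g(y|x)\,dy.$$
Put $\eta=\Delta/13$. Let $T_n$ be the event that $X_0,\ldots,X_n\in\mathcal X$, $V_n\le\eta n$, and
$$\sum_{i=1}^n\{h(X_i,X_{i-1})-\bar h(X_{i-1})\}\ge n\Delta/2. \tag{5.13}$$
By the ergodic theorem and Lemma 5.4, $T_n$ holds eventually $\mathbb P$-almost surely. We bound $Q_\sigma(T_n)$ uniformly in $\sigma<\sigma_n$.

By uniform continuity, there is $\rho>0$ such that, for large $n$,
$$\Big|\iint h(v+\sigma z,x)\phi_1(z)g(v|u)\,dz\,dv-\bar h(x)\Big|\le\eta \tag{5.14}$$
whenever $x,u\in\mathcal X$, $|u-x|\le2\rho$ and $\sigma<\sigma_n$.

Partition $\mathcal X$ into finitely many small cubes of diameter at most $\rho$. The $u$-marginal of $P$ gives each cube a beta distributed mass. With probability at least $1-Ce^{-cn}$, all these masses exceed $e^{-n}$. In that case,
$$\sum_{j:|u_j-x|>2\rho}p_j(x)\le\exp\{n-3\rho^2/(2\sigma^2)\}\qquad(x\in\mathcal X).$$
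Since $\theta_1>1/2$, the right side is at most $e^{-n}$ for large $n$. Thus, outside an event of probability $Ce^{-cn}$, we have $|u_{j(i)}-X_{i-1}|\le2\rho$ for every $i\le n$ with $X_{i-1}\in\mathcal X$.

Let $\mathcal G_i$ be generated by all $(t_j,u_j)$, by $X_0$, and by $(j(l),v_{j(l)},Z_l)$ for $l\le i$. The label $j(i)$ is drawn with $\mathcal G_{i-1}$-measurable probabilities. Therefore, given $\mathcal G_{i-1}$ and a label $j(i)$ not used before, $v_{j(i)}$ has density $g(\cdot|u_{j(i)})$.

Set $\zeta_i=h(X_i,X_{i-1})-\bar h(X_{i-1})$ if $j(i)$ is new, $X_{i-1}\in\mathcal X$ and $|u_{j(i)}-X_{i-1}|\le2\rho$. Set $\zeta_i=0$ otherwise. By (5.14), its conditional mean given $\mathcal G_{i-1}$ is at most $\eta$. By Azuma's inequality, $\sum_i\zeta_i\le2\eta n$ outside an event of probability $e^{-cn}$.

By Lemma 5.4, on $T_n$ fewer than $2\eta n$ steps reuse a label, except on an event of probability $e^{-n}$. On $T_n$ and outside these exceptional events, the left side of (5.13) is therefore at most $2\eta n+4\eta n<n\Delta/2$, a contradiction. Hence $Q_\sigma(T_n)\le Ce^{-cn}$, and Lemma 5.1(ii) completes the proof. □

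#### 5.3.3. Proof of Corollary 4.1

The prior guess is strictly positive and Hölder continuous on $\mathcal X^2$. So (G) holds, and $f_0=g$ satisfies (U) with $k_0=1$. Proposition 2.1 gives (K).

To verify (F), let $q_1$ be the stationary density of the first coordinate. It is continuous and strictly positive on $[-M,M]$, and zero elsewhere. Choose a complex Schwartz function $\chi$ with $\chi(0)\ne0$ whose Fourier transform is supported in $[1,2]$. By dominated convergence,
$$\int q_1(y)\,t\chi'\big(t(y+M)\big)\,dy\to-q_1(-M)\chi(0)\ne0\qquad(t\to\infty).$$
By Fourier inversion, the modulus of this integral is at most $Ct\sup_{|\lambda|\ge t}|\hat q_1(\lambda)|$. Hence (F) holds with $r=2$, and Theorem 4.1 applies.

If $d_{\rm avg}(g,f_0)=0$, the observations have the law of the stationary chain with transition density $g$, so the posterior is inconsistent. If $d_{\rm avg}(g,f_0)>0$, it is consistent by Theorem 4.2. □
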